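# Restart-complexity of the Douglas–Rachford method and the alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Svaiter proved $O(1/N)$ ergodic bounds for the Douglas–Rachford method and the alternating direction method of multipliers (ADMM) in which the optimality inclusions hold only up to a computable error $\varepsilon$. In this paper, we ask how many restarts of the unmodified methods are needed to remove this error. We assume that a solution exists, that subproblems are solved exactly, and that the penalty parameter is fixed. We show that $j\le\log_2N$ runs with at most $N$ iterations in total give exact inclusions with residual $O(N^{-1+2^{-j}})$. Each restart is made from the mean of the window of iterates with the smallest $\varepsilon$. For every fixed $j$ and all large $N$, this order is optimal among deterministic rules for choosing the restart points and the output, even for polyhedral problems in dimension $6j+6$. Thus one restart improves $N^{-1/2}$ to $N^{-3/4}$, and $(1+o(1))\log_2\log_2N$ restarts are necessary and sufficient for a deterministic rule to reach $O(1/N)$.

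**Key words.** ADMM, proximal point method, $\varepsilon$-enlargement, ergodic mean, restart, complexity.

## 1 Introduction

With a fixed penalty parameter and exact subproblem solutions, the Douglas–Rachford method and the ADMM are instances of the proximal point iteration

$$z_k=(I+T)^{-1}(z_{k-1}),\qquad v_k:=z_{k-1}-z_k\in T(z_k),\tag{1}$$

for a suitable maximal monotone operator $T$ [7]. Suppose that $T$ has a zero, and let $d_0$ be the distance from $z_0$ to $T^{-1}(0)$. The *pointwise* bound for (1) is $\|v_k\|=O(d_0/\sqrt k)$, and its order is tight [9, 10]. The *ergodic* bound, obtained for the two splitting methods by Monteiro and Svaiter [13], provides a computable triple with

$$\bar v\in T^{\bar\varepsilon}(\bar z),\qquad \|\bar v\|=O(d_0/k),\qquad \bar\varepsilon=O(d_0^2/k),\tag{2}$$

where $\bar z$ is the mean of the iterates and $T^\varepsilon$ is the $\varepsilon$-enlargement of $T$. The rate in (2) is faster, but the inclusion is inexact. This inexactness cannot be ignored. Chen, Sun, Yuan, Zhang and Zhao [6] recently gave ADMM instances, depending on $k$, on which the true KKT residual of the ergodic mean has order $k^{-1/2}$.

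We study whether $\bar\varepsilon$ can be removed by restarting (1) a few times. Call an uninterrupted sequence of steps (1) a *run*, so that $j$ runs involve $j-1$ restarts. We obtain the following results.

i) A run of $k$ steps, followed by $k$ steps from its ergodic mean, gives $v\in T(z)$ with $\|v\|\le 8d_0k^{-3/4}$.

ii) For $1\le j\le\log_2N$, there is a scheme with $j$ runs and at most $N$ steps in total that gives $v\in T(z)$ with $\|v\|\le480\,d_0N^{-1+2^{-j}}$. It does not use $d_0$. In particular, $\lceil\log_2\log_2N\rceil$ runs give $O(d_0/N)$.

iii) If $N\ge2^{(j+4)2^j}$, no deterministic method with $j$ runs can guarantee a residual below $8^{-j-6}RN^{-1+2^{-j}}$ on all instances with $d_0\le R$. This holds for the fixed-penalty ADMM on polyhedral problems, with arbitrary restart points and an arbitrary output.

The optimal exponents for $1,2,3,\dots$ runs are therefore $1/2,\ 3/4,\ 7/8,\dots$.

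Our scheme uses the error $\bar\varepsilon$ of [13] to decide where to restart. We cut a run into windows of equal length and show that the errors of the windows are summable. Roughly speaking, a run of length $n$ that starts from a certificate with $\|\bar v\|\le\delta$ and $\bar\varepsilon\le t\delta^2$ contains a window with $\|\bar v\|=O(\delta)$ and $\bar\varepsilon=O(t^2\delta^2/n)$. Each restart thus squares the ratio $t/n$.

Pointwise rates better than $N^{-1/2}$ are known for methods that modify (1) at every step. Regularization gives $O(1/N)$ up to a logarithm [8]. Halpern-type anchoring gives $O(1/N)$ with a much smaller constant than ours [11, 12, 18]. That order is optimal [16], and other methods attain it as well [20]. Restarting from ergodic means is analyzed in [1] under a sharpness condition, which we do not assume. We know of no earlier bounds in terms of the number of restarts. The closest lower bound is that of [6]; the case $j=1$ of iii) extends it from the ergodic mean to every deterministic post-processing of a run.

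Several ideas below have precedents. Result i) is analogous to Nesterov's two-phase technique for making gradients small [15]. The monotonicity of $\|z_k-z_{k+h}\|$ in $k$, on which our window estimate rests, is a classical tool of nonlinear ergodic theory [2, 3]. The lower bound uses a resisting oracle [14], partial inverses [17] and convex interpolation [19]. A doubly logarithmic number of switches also occurs in stochastic bandit problems [5].

Section 2 collects background material. Section 3 presents the restarted method and proves i) and ii). Section 4 applies them to the two splitting methods. Section 5 proves iii), and Section 6 discusses the limits of the results.

### 1.1 Notation

All spaces are finite dimensional real inner product spaces. The normal cone operator of a closed convex set $Q$ is $\mathcal N_Q$. For a maximal monotone $T$, we write $J=(I+T)^{-1}$ and call $\|z-Jz\|$ the *residual* of $z$.

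## 2 Technical background

We first recall the $\varepsilon$-enlargement and then record an identity for runs.

### 2.1 The $\varepsilon$-enlargement

By Minty's theorem, a monotone operator $T:\mathbb Z\rightrightarrows\mathbb Z$ on a space $\mathbb Z$ is maximal if and only if $I+T$ is onto. In that case $J$ and $I-J$ are nonexpansive, and the fixed points of $J$ are the zeros of $T$. For $\varepsilon\ge0$, let

$$T^\varepsilon(z)=\{v:\ \langle z-\tilde z,v-\tilde v\rangle\ge-\varepsilon\ \text{ whenever }\tilde v\in T(\tilde z)\}.$$

We need the weak transportation formula with equal weights.

**Theorem 2.1** ([4, Theorem 2.3]). *Let $T$ be maximal monotone and let $v_i\in T(z_i)$ for $i$ in a set $W$ of $m$ indices. Define*

$$\bar z=\frac1m\sum_{i\in W}z_i,\qquad\bar v=\frac1m\sum_{i\in W}v_i,\qquad\bar\varepsilon=\frac1m\sum_{i\in W}\langle z_i-\bar z,v_i\rangle.\tag{3}$$

*Then $\bar\varepsilon\ge0$ and $\bar v\in T^{\bar\varepsilon}(\bar z)$.*

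For vectors $a_i,b_i$ with means $\bar a,\bar b$ over $W$, we also have the elementary identity

$$\frac1m\sum_{i\in W}\langle a_i-\bar a,b_i-\bar b\rangle=\frac1{m^2}\sum_{i,l\in W,\ i<l}\langle a_i-a_l,b_i-b_l\rangle.\tag{4}$$

### 2.2 Runs of the proximal point method

**Proposition 2.2.** *Let $T$ be maximal monotone and let $\{(z_k,v_k)\}$ be generated by (1). Then:*

*a) for all $i,h\ge1$,*

$$\begin{aligned}\Delta_{i,h}&:=\|z_{i-1}-z_{i-1+h}\|^2-\|z_i-z_{i+h}\|^2\\&=2\langle z_i-z_{i+h},v_i-v_{i+h}\rangle+\|v_i-v_{i+h}\|^2\ \ge0;\end{aligned}$$

*b) the sequences $\|z_k-z_{k+h}\|$, $\|v_k\|$ and $\|z_k-z^*\|$, where $z^*\in T^{-1}(0)$, are non-increasing in $k$.*

*Proof.* For a), expand the square of $z_{i-1}-z_{i-1+h}=(z_i-z_{i+h})+(v_i-v_{i+h})$ and use the monotonicity of $T$. Statement b) holds because $J$ is nonexpansive. ∎

## 3 The restarted ergodic method

In this section, $T$ is maximal monotone, $T^{-1}(0)\neq\emptyset$, and $d_0$ is the distance from the initial point to $T^{-1}(0)$. Subsection 3.1 studies one run, and Subsection 3.2 chains several runs together.

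### 3.1 Estimates for a single run

For the run starting at $z_0$ and an integer $m\ge1$, define

$$\delta(z_0,m):=\frac1m\max_{1\le h\le m}\|z_h-z_0\|.$$

The first result bounds this quantity in terms of what is known at the starting point.

**Lemma 3.1.** *For every $m\ge1$:*

*a) $\delta(z_0,m)\le2d_0/m$;*

*b) if $v\in T^\varepsilon(z_0)$, then $\delta(z_0,m)\le\|v\|+\sqrt{2\varepsilon/m}$.*

*Proof.* Statement a) follows from Proposition 2.2(b) and the triangle inequality.

For b), let $t_k=\|z_k-z_0\|$. We have $\langle v_k-v,z_k-z_0\rangle\ge-\varepsilon$ and $v_k=(z_{k-1}-z_0)-(z_k-z_0)$. The Cauchy–Schwarz inequality gives

$$t_k\,(t_k-t_{k-1}-\|v\|)\le\varepsilon.\tag{5}$$

It suffices to show that $t_k\le k\|v\|+\sqrt{2k\varepsilon}$ for all $k\ge0$. If this first fails at $k\ge1$, then $t_k>\sqrt{2k\varepsilon}$ and

$$t_k-t_{k-1}-\|v\|>\sqrt{2\varepsilon}\,(\sqrt k-\sqrt{k-1})\ge\sqrt{\varepsilon/(2k)}.$$

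Multiplying these two inequalities contradicts (5). ∎

The next result is the main estimate. It uses the displacement during the first $m$ steps to control all later windows of length $m$.

**Proposition 3.2.** *Let $n=qm$, where $q,m$ are positive integers, and let $\delta=\delta(z_0,m)$. For $p=1,\dots,q$, let $(\bar z_p,\bar v_p,\bar\varepsilon_p)$ be the triple (3) for the window $W_p=\{(p-1)m+1,\dots,pm\}$. Then:*

*a) $\|\bar v_p\|\le\delta$ for every $p$;*

*b) $\sum_{p=1}^q\bar\varepsilon_p\le(m-1)\delta^2/2$, and hence $\min_p\bar\varepsilon_p\le m(m-1)\delta^2/(2n)$;*

*c) $\|v_n\|^2\le\big(1+m(m-1)/n\big)\,\delta^2$.*

*Proof.* We have $m\bar v_p=z_{(p-1)m}-z_{pm}$. By Proposition 2.2(b), its norm is at most $\|z_0-z_m\|\le m\delta$. This proves a).

Let $s_p=m^{-1}\sum_{i\in W_p}\|v_i-\bar v_p\|^2$. By (4) and Proposition 2.2(a),

$$2\bar\varepsilon_p+s_p=\frac1{m^2}\sum_{i,l\in W_p,\ i<l}\Delta_{i,l-i}.$$

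The windows are disjoint and every $\Delta_{i,h}$ is nonnegative. Summing over $p$ and telescoping in $i$, we obtain

$$\sum_{p=1}^q(2\bar\varepsilon_p+s_p)\le\frac1{m^2}\sum_{h=1}^{m-1}\sum_{i\ge1}\Delta_{i,h}\le\frac1{m^2}\sum_{h=1}^{m-1}\|z_0-z_h\|^2\le(m-1)\delta^2.$$

This proves b). It also shows that $s_p\le(m-1)\delta^2/q$ for some $p$. For this $p$, the monotonicity of $\|v_k\|$ gives

$$\|v_n\|^2\le\frac1m\sum_{i\in W_p}\|v_i\|^2=\|\bar v_p\|^2+s_p\le\delta^2+\frac{m(m-1)}n\,\delta^2,$$

which is c). ∎

### 3.2 The method and its iteration-complexity

> **Restarted ergodic method:**
>
> 0) Given $u_0\in\mathbb Z$, $j\ge1$, and positive integers $m_i,n_i$ with $m_i$ dividing $n_i$ for $i=1,\dots,j$, set $i=1$;
>
> 1) perform $n_i$ steps of (1) from $z_0=u_{i-1}$;
>
> 2) if $i=j$, output $(z,v)=(z_{n_j},v_{n_j})$ and stop;
>
> 3) split the run into consecutive windows of length $m_i$, and let $u_i=\bar z_p$ for the first window $p$ that minimizes $\bar\varepsilon_p$; set $i\leftarrow i+1$ and go to step 1.
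>
> **end**

Three comments are in order. First, the triples (3) can be computed from running sums, so the method stores a fixed number of vectors and needs no extra resolvents. Second, the output satisfies the exact inclusion $v\in T(z)$, and $\|z-Jz\|\le\|v\|$ by Proposition 2.2(b). Third, $m_j$ has no effect on the computation and enters only the analysis.

**Theorem 3.3.** *With $m_{j+1}:=1$, the output of the restarted ergodic method satisfies*

$$\|v\|\le\frac{2d_0}{m_1}\prod_{i=1}^j\left(1+\sqrt{\frac{m_i(m_i-1)}{n_i\,m_{i+1}}}\right).\tag{6}$$

*Proof.* Let $\delta_i=\delta(u_{i-1},m_i)$. Lemma 3.1(a) gives $\delta_1\le2d_0/m_1$. For $i<j$, Theorem 2.1 and Proposition 3.2(a),(b) provide $\bar v\in T^{\bar\varepsilon}(u_i)$ with $\|\bar v\|\le\delta_i$ and $2\bar\varepsilon\le m_i(m_i-1)\delta_i^2/n_i$. Lemma 3.1(b) then yields

$$\delta_{i+1}\le\delta_i\left(1+\sqrt{\frac{m_i(m_i-1)}{n_i\,m_{i+1}}}\right).\tag{7}$$

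Finally, Proposition 3.2(c) gives $\|v\|\le\delta_j\big(1+\sqrt{m_j(m_j-1)/n_j}\,\big)$. ∎

For a single restart, the ordinary ergodic mean suffices.

**Corollary 3.4.** *Perform $k$ steps of (1), restart from $(z_1+\dots+z_k)/k$, and perform $k$ more steps. Then the last pair $v\in T(z)$ satisfies $\|v\|\le8d_0k^{-3/4}$.*

*Proof.* Take $m_1=n_1=k$, $m_2=\lfloor\sqrt k\rfloor$ and $n_2=m_2^2\le k$. Since $(k-1)/m_2\le m_2+2\le3\sqrt k$, inequality (7) gives $\delta_2\le2(1+\sqrt3)d_0k^{-3/4}$. By Propositions 2.2(b) and 3.2(c), $\|v\|\le\sqrt2\,\delta_2\le 8d_0k^{-3/4}$. ∎

We next choose the parameters so that the product in (6) is bounded independently of $j$.

**Theorem 3.5.** *Let $N$ and $j$ be integers with $1\le j\le\nu:=\lfloor\log_2N\rfloor$. Set $\tau=\lceil\nu2^{-j}\rceil$ and*

$$n_i=2^{\nu-i},\qquad m_i=\max\{1,2^{a_i}\},\qquad a_i=\nu-2^{i-1}\tau-3i+1.\tag{8}$$

*Then the restarted ergodic method takes at most $N$ steps, and*

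$$v\in T(z),\qquad\|v\|\le480\,d_0\,N^{-1+2^{-j}}.$$

*In particular, $\|v\|\le960\,d_0/N$ if $N\ge4$ and $j=\lceil\log_2\log_2N\rceil$.*

*Proof.* We have $\sum_in_i<2^\nu\le N$. Since $a_i\le\nu-i$, each $m_i$ divides $n_i$. Since $a_{j+1}<0$, formula (8) agrees with the convention $m_{j+1}=1$.

If $m_i=1$, the $i$-th factor in (6) equals $1$. Otherwise,

$$\frac{m_i^2}{n_im_{i+1}}\le2^{2a_i-(\nu-i)-a_{i+1}}=2^{4-2i}.$$

The product in (6) is therefore at most

$$\prod_{i\ge1}(1+2^{2-i})\le3\cdot2\cdot\tfrac32\cdot e^{1/2}<15.$$

Moreover, $a_1=\nu-\tau-2\ge\nu(1-2^{-j})-3$ and $2^\nu\ge N/2$, so $m_1\ge N^{1-2^{-j}}/16$. The first bound now follows from (6). The second holds because $N^{2^{-j}}\le2$ when $j\ge\log_2\log_2N$. ∎

## 4 Application to splitting methods

This section expresses Theorem 3.5 in the error measures of [13]. The reductions to (1) are known [7]. We include them to identify $\bar\varepsilon$ and the final residuals. The symbol $\Delta$ before a variable denotes the difference of its values at two inputs.

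### 4.1 The Douglas–Rachford method

Let $A,B$ be maximal monotone. For an input $z$, one Douglas–Rachford step computes

$$y=(I+B)^{-1}z,\quad b=z-y,\qquad x=(I+A)^{-1}(y-b),\quad a=y-b-x,$$

and sets $v=y-x=a+b$ and $z^+=z-v=x+b$. Then

$$\langle\Delta z^+,\Delta v\rangle=\langle\Delta x,\Delta a\rangle+\langle\Delta y,\Delta b\rangle\ge0.$$

The pairs $(z^+,v)$ thus form a monotone operator $T$ with $I+T$ onto. Hence $T$ is maximal monotone and $z^+=Jz$.

**Theorem 4.1.** *Assume that $S=\{(x,b):-b\in A(x),\ b\in B(x)\}$ is nonempty, and let $\hat d_0$ be the distance from $(x_0,b_0)$ to $S$. For $1\le j\le\log_2N$, apply the restarted ergodic method with parameters (8) and $u_0=x_0+b_0$. Its last step gives $a\in A(x)$ and $b\in B(y)$ with*

$$\|(a+b,\ y-x)\|\le960\,\hat d_0\,N^{-1+2^{-j}}.$$

*Proof.* If $(x^*,b^*)\in S$, then $x^*+b^*$ is a fixed point of $J$. Hence $d_0\le\sqrt2\,\hat d_0$. The left-hand side equals $\sqrt2\|v\|$, so the result follows from Theorem 3.5. ∎

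### 4.2 The alternating direction method of multipliers

Consider

$$\min\{f(y)+g(s):\ Cy+Ds=c\},\tag{9}$$

where $f,g$ are proper closed convex functions and $C,D$ are linear. We use the assumptions of [13, Section 7]:

**C.1)** the Lagrangian $f(y)+g(s)-\langle x,Cy+Ds-c\rangle$ has a saddle point $(y^*,s^*;x^*)$;

**C.2)** $\operatorname{ri}(\operatorname{dom}g^*)\cap\operatorname{range}D^*\ne\emptyset$;

**C.3)** $C$ is injective.

Fix $\rho>0$. In terms of $z=x+\rho Cy$, one ADMM cycle beginning with the $y$-update is

$$\begin{aligned}y&=\operatorname{argmin}_w\{f(w)-\langle z,Cw\rangle+\tfrac\rho2\|Cw\|^2\},\qquad x=z-\rho Cy,\\ s&\in\operatorname{argmin}_w\{g(w)-\langle x,Dw\rangle+\tfrac\rho2\|Cy+Dw-c\|^2\},\\ v&=\rho(Cy+Ds-c),\qquad\tilde x=x-v,\qquad z^+=z-v.\end{aligned}\tag{10}$$

Indeed, $z^+=x-\rho(Ds-c)$, so the first line at $z^+$ gives the usual $y$-update and multiplier update. Both subproblems are solvable under C.2 and C.3 [13, Proposition 7.2]. Their optimality conditions are

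$$C^*x\in\partial f(y),\qquad D^*\tilde x\in\partial g(s).\tag{11}$$

Since $z^+=\tilde x+\rho Cy$, we have

$$\langle\Delta z^+,\Delta v\rangle=\rho\langle\Delta y,C^*\Delta x\rangle+\rho\langle\Delta s,D^*\Delta\tilde x\rangle\ge0.$$

As before, $z^+=Jz$ for a maximal monotone $T$. By (4), the error of a window $W$ is

$$\bar\varepsilon=\frac\rho m\sum_{i\in W}\big(\langle y_i-\bar y,C^*x_i\rangle+\langle s_i-\bar s,D^*\tilde x_i\rangle\big).$$

Apart from the factor $\rho$ and a shift of the $y$-index, this is the sum of the two $\varepsilon$-subgradient errors of [13, Theorem 7.5], computed over $W$.

**Theorem 4.2.** *Assume C.1–C.3, and let $\hat d_0$ be the infimum of $(\rho^{-1}\|x_0-x^*\|^2+\rho\|C(y_0-y^*)\|^2)^{1/2}$ over all saddle points. For $1\le j\le\log_2N$, apply the restarted ergodic method to (10) with parameters (8) and $u_0=x_0+\rho Cy_0$. In the last cycle, set $r^x=Cy+Ds-c$ and $r^y=C^*v$. Then*

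$$0\in\partial g(s)-D^*\tilde x,\qquad r^y\in\partial f(y)-C^*\tilde x,$$

$$\Big(\rho\|r^x\|^2+\rho^{-1}\langle r^y,(C^*C)^{-1}r^y\rangle\Big)^{1/2}\le960\,\hat d_0\,N^{-1+2^{-j}}.$$

*Proof.* The inclusions follow from (11) and $v=x-\tilde x$. Since $r^x=v/\rho$ and $C(C^*C)^{-1}C^*$ is an orthogonal projector, the left-hand side is at most $\sqrt{2/\rho}\,\|v\|$. Every saddle point gives a fixed point $x^*+\rho Cy^*$ of (10), so $d_0\le\sqrt{2\rho}\,\hat d_0$. Now apply Theorem 3.5. ∎

## 5 A lower bound in terms of the number of runs

We now show that the exponent in Theorem 3.5 is optimal. Subsection 5.1 states the result, Subsection 5.2 gives two lemmas, and Subsection 5.3 contains the proof.

### 5.1 The model and the result

Let $\mathbb Z=\mathbb R^d\times\mathbb R^d$, and write its elements as $z=(z',z'')$. We use instances of (9) of the form

$$\min\{f(y):\ y-(s,0)=0\},\qquad y\in\mathbb Z,\ s\in\mathbb R^d,\tag{12}$$

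where $f$ is a maximum of finitely many affine functions. Conditions C.2 and C.3 hold. We take $\rho=1$; any other fixed penalty reduces to this one by rescaling $f$. Cycle (10) becomes

$$z=y+x,\quad x\in\partial f(y),\qquad Jz=(y',x''),\qquad z-Jz=(x',y'').\tag{13}$$

This is also the Douglas–Rachford step for $B=\partial f$ and $A=\mathcal N_{\mathbb R^d\times\{0\}}$. The pair $(z,Jz)$ determines all variables of the cycle.

A *deterministic $j$-run method with budget $N$* learns about $f$ only by performing at most $j$ runs, each with at most $N$ steps. It then outputs a point $\hat z$. The starting points, the stopping times and $\hat z$ may be arbitrary functions of the iterates observed so far. The method of Theorem 3.5 belongs to this class.

**Theorem 5.1.** *Let $j\ge1$, $N\ge2^{(j+4)2^j}$, $R>0$ and $d=3j+3$. For every deterministic $j$-run method with budget $N$, there is an instance (12) for which $J$ has a fixed point of norm at most $R$ and*

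$$\|\hat z-J\hat z\|\ge8^{-j-6}\,R\,N^{-1+2^{-j}}.\tag{14}$$

By (13), a fixed point $z^*$ gives a saddle point with $y^*=({z^*}',0)$ and $x^*=(0,{z^*}'')$. Thus C.1 holds, and $\hat d_0\le R$ for $(x_0,y_0)=(0,0)$.

The theorem also covers methods that output a primal-dual triple $(y,s,x)$. Its KKT residual is

$$K=\big(\|y-(s,0)\|^2+\|x'\|^2+\operatorname{dist}(x,\partial f(y))^2\big)^{1/2}.$$

Let $\hat z=y+x$, and let $w$ be the point of $\partial f(y)$ nearest to $x$. By (13) and the nonexpansiveness of $I-J$,

$$\|\hat z-J\hat z\|\le\|x-w\|+\|(w',y'')\|\le2\|x-w\|+\|(x',y'')\|\le\sqrt5\,K.$$

Hence (14), divided by $\sqrt5$, bounds $K$ from below.

**Corollary 5.2.** *Let $N\ge2^{64}$, $\lambda=\log_2\log_2N$ and $j=\lfloor\lambda-\log_2\lambda-2\rfloor$. On the instances of Theorem 5.1, every deterministic $j$-run method with budget $N$ has worst-case residual at least $8^{-6}R(\log_2N)/N$. Consequently, the number of runs needed by deterministic methods to guarantee $O(R/N)$ is $(1+o(1))\log_2\log_2N$.*

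*Proof.* We have $j\ge1$, $N^{2^{-j}}\ge2^{4\lambda}\ge2^{j+4}$ and $8^{-j}\ge2^{-3\lambda}$. Theorem 5.1 gives the first claim. The second follows from it and Theorem 3.5. ∎

### 5.2 Interpolation and a planar building block

For triples $p=(z_p,v_p,L_p)$ and $q=(z_q,v_q,L_q)$ in $\mathbb Z\times\mathbb Z\times\mathbb R$, define

$$\Gamma(p,q)=L_p-L_q-\langle v_q',z_p'-z_q'\rangle+\langle v_p'',z_p''-z_q''\rangle.$$

**Lemma 5.3.** *Suppose that $\Gamma(p,q)\ge0$ for all $p,q$ in a finite family of triples. Then some instance (12) satisfies $J(z_p+v_p)=z_p$ for every $p$ in the family.*

*Proof.* Let $y_p=(z_p',v_p'')$, $x_p=(v_p',z_p'')$ and $f_p=L_p+\langle z_p'',v_p''\rangle$. Direct substitution gives

$$f_p-f_q-\langle x_q,y_p-y_q\rangle=\Gamma(p,q)\ge0.$$

Hence $f(y)=\max_q\{f_q+\langle x_q,y-y_q\rangle\}$ satisfies $x_p\in\partial f(y_p)$ for every $p$. Since $y_p+x_p=z_p+v_p$, the conclusion follows from (13). ∎

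Our building block is a slowly damped rotation in a square. Fix $r,\mu>0$ and $\omega\in(0,1]$. In $\mathbb R\times\mathbb R$, let

$$o=(r,0),\qquad Q=o+[-r,r]^2,\qquad M=\begin{pmatrix}\mu&\omega\\-\omega&\mu\end{pmatrix}.$$

For $z=o+(a,b)$, let

$$L(z)=\omega ab+\tfrac\mu2(a^2-b^2),\qquad\varphi(z)=\min\{1,\|z-o\|/r\}.$$

Note that $0\in Q$ and $\varphi(0)=1$. For $z\in Q$, we call a triple $(z,v,L(z))$ *active* if $v\in M(z-o)+\mathcal N_Q(z)$. We call a triple $(z,v,0)$ *idle* if $v\in\mathcal N_Q(z)$.

**Lemma 5.4.** *The following statements hold:*

*a) $\Gamma(p,q)$ is at least $\frac\mu2\|z_p-z_q\|^2$ if both triples are active, at least $0$ if both are idle, and at least $-(\omega+\mu/2)r^2$ if one is active and the other is idle;*

*b) if $(z,v,L(z))$ is active and $u=z+v$, then $\|v\|\ge\omega\|u-o\|/4$;*

*c) if, in addition, $\omega^2\le2\mu$, then $\varphi(u)-2\mu\le\varphi(z)\le\varphi(u)$.*

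*Proof.* a) Since $Q$ is a product of intervals, the normal vectors contribute nonnegative terms to $\Gamma$, and we may drop them. What remains is $\frac\mu2\|z_p-z_q\|^2$ for two active triples and $0$ for two idle triples. If only $p$ is active, it is

$$\tfrac\mu2\big(a_p^2+(b_p-b_q)^2-b_q^2\big)+\omega a_pb_q.$$

If only $q$ is active, it is

$$\tfrac\mu2\big(b_q^2+(a_p-a_q)^2-a_p^2\big)-\omega a_pb_q.$$

The claim follows because $|a_p|,|b_q|\le r$.

b) Let $w=z-o$. If $w\neq0$, the point $\xi=o-rMw/\|Mw\|$ lies in $Q$, and $\|z-\xi\|\le3r$. Hence

$$3r\|v\|\ge\langle v,z-\xi\rangle\ge\langle Mw,z-\xi\rangle=\mu\|w\|^2+r\|Mw\|\ge r\omega\|w\|.$$

In all cases, then, $3\|v\|\ge\omega\|w\|\ge\omega(\|u-o\|-\|v\|)$. Since $\omega\le1$, this proves b).

c) We have $\langle v,z-o\rangle\ge0$, so $\|z-o\|\le\|u-o\|$. This is the upper bound. If $z$ is on the boundary of $Q$, then $\varphi(z)=1$ and the lower bound is clear. Otherwise $u-o=(I+M)(z-o)$, and

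$$\|u-o\|^2=\big((1+\mu)^2+\omega^2\big)\|z-o\|^2\le(1+2\mu)^2\|z-o\|^2.$$

Thus $\varphi(u)\le(1+2\mu)\varphi(z)\le\varphi(z)+2\mu$. ∎

### 5.3 Proof of Theorem 5.1

We place $j+1$ building blocks of decreasing size in orthogonal planes, called *levels*. A run sets a level in motion only if it starts sufficiently near the centers of all preceding levels. Each run will reveal at most one new level.

**Step 1: parameters.** Let

$$\gamma=2^{-j-4},\qquad\mu=\frac\gamma{2N},\qquad\kappa=\frac{\mu\gamma^2}2=\frac{\gamma^3}{4N}.$$

For $i=1,\dots,j+1$, let

$$\omega_i=\kappa^{\,1-2^{i-1-j}},\qquad r_i=\theta/\omega_i,\qquad\text{where }\theta=\omega_1R/2.$$

The $\omega_i$ increase, $\omega_{i+1}=\omega_i^2/\kappa$ and $\omega_{j+1}=1$. For $i\le j$, we have $\omega_i^2\le\kappa\le2\mu$.

The assumption on $N$ gives $\omega_1/\kappa\ge N^{2^{-j}}\ge1/\gamma$. It follows that $r_{i+1}=\kappa r_i/\omega_i\le r_i/2$, and that $\omega_i\ge\kappa/\gamma^2=\mu/2$ for $i\ge2$. Therefore, for $1\le\ell\le j$,

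$$\sum_{i>\ell}(\omega_i+\mu/2)r_i^2\le2\theta\sum_{i>\ell}r_i\le4\theta r_{\ell+1}=4\kappa r_\ell^2=\frac\mu2(2\gamma r_\ell)^2.\tag{15}$$

Let $o_i,Q_i,M_i,L_i,\varphi_i$ be the objects of Subsection 5.2 for the parameters $(r_i,\mu,\omega_i)$.

**Step 2: model operators.** Orthonormal vectors $e_1,\dots,e_{j+1}\in\mathbb R^d$ will be chosen in Step 3. Level $i$ is the plane spanned by $(e_i,0)$ and $(0,e_i)$, and $z^i\in\mathbb R^2$ denotes the coordinates of $z$ in it.

For $1\le\ell\le j+1$, let $T_\ell$ be the direct sum of the following operators:

- $M_i(\cdot-o_i)+\mathcal N_{Q_i}$ on each level $i\le\ell$;
- $\mathcal N_{Q_i}$ on each level $i>\ell$;
- zero on the orthogonal complement of all levels.

Each $T_\ell$ is maximal monotone. To a pair $v\in T_\ell(z)$ we attach the value $\sum_{i\le\ell}L_i(z^i)$ and call the result a *triple of depth $\ell$*. It is active on levels $i\le\ell$ and idle on the others. For two such triples, $\Gamma$ is the sum of its values on the individual levels.

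**Step 3: the resisting oracle.** We treat the output $\hat z$ as the starting point of one more run, so there are at most $j+1$ runs. Each level $i\le j$ carries an interval $[\alpha_i,\beta_i]$, initially $[1/2,1]$. When a run starts at $u$, we examine $i=1,2,\dots$ in turn as follows.

1. If $e_i$ is not yet defined, choose it as a unit vector orthogonal to the earlier $e_l$ and to both components of all starting points so far, including $u$. This is possible because there are at most $3j+2<d$ conditions.
2. If $i=j+1$, assign depth $j+1$ to the run and stop.
3. Let $h=(\alpha_i+\beta_i)/2$. If $\varphi_i(u^i)\ge h$, set $\beta_i=h-\gamma$, assign depth $i$ to the run and stop. Otherwise, set $\alpha_i=h$ and pass to level $i+1$.

A run of depth $\ell$ is answered with the proximal point iterates of $T_\ell$ from $u$. After the last run, any undefined $e_i$ are chosen as in item 1.

These answers do not depend on vectors $e_i$ chosen later. For such a vector, $u^i=0\in Q_i$. The resolvent of $\mathcal N_{Q_i}$ fixes this coordinate, just as the resolvent of the zero operator does.

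When a run causes $e_i$ to be defined, $\varphi_i(u^i)=\varphi_i(0)=1$, so the examination stops at $i$. Each run therefore defines at most one new vector. In particular, only the additional run can reach level $j+1$, and it then has $u^{j+1}=0$.

Each update replaces an interval of length $w$ by one of length at least $w/2-\gamma$. Through at most $j+1$ updates, the length remains at least $2^{-j-2}-2\gamma=2\gamma$. Hence the intervals at each level are nested subsets of $[1/2,1]$, and the final ones satisfy

$$\beta_i-\alpha_i\ge2\gamma.\tag{16}$$

**Step 4: consistency of the answers.** Collect the triples given by all steps of all runs, each with the depth of its run. Add the triple $(z^*,0,0)$ of depth $j+1$, where $z^*=(\sum_ir_ie_i,0)$ is at the center of every level. Note that $\|z^*\|\le2r_1=R$. We claim that $\Gamma\ge0$ for every ordered pair in this finite family.

For two triples of equal depth, this follows from Lemma 5.4(a). Now let $p$ have depth $\ell$ and let $q$ have greater depth. Then $\ell\le j$, and both triples are active on level $\ell$. By Lemma 5.4(c), along any run that is active on this level, $\varphi_\ell$ never increases and decreases by at most $2\mu N=\gamma$ in total.

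The run containing $p$ stopped its examination at level $\ell$. The update rule and the nesting of the intervals thus give $\varphi_\ell(z_p^\ell)\ge\beta_\ell$ for the final interval. The run containing $q$ passed level $\ell$, so $\varphi_\ell(z_q^\ell)\le\alpha_\ell$. This also holds when $z_q=z^*$. Since $\varphi_\ell$ is $(1/r_\ell)$-Lipschitz, (16) implies

$$\|z_p^\ell-z_q^\ell\|\ge2\gamma r_\ell.$$

By Lemma 5.4(a) and (15),

$$\min\{\Gamma(p,q),\Gamma(q,p)\}\ge\frac\mu2(2\gamma r_\ell)^2-\sum_{i>\ell}(\omega_i+\mu/2)r_i^2\ge0.$$

This proves the claim. Lemma 5.3 now gives one instance (12) whose map $J$ reproduces all answers and fixes $z^*$. Being deterministic, the method outputs $\hat z$ on this instance.

**Step 5: the residual of the output.** Let $\ell$ be the depth of the run starting at $\hat z$. If $\ell\le j$, then $\varphi_\ell(\hat z^\ell)\ge1/2$ by item 3. If $\ell=j+1$, then $\hat z^\ell=0$. In both cases, $\|\hat z^\ell-o_\ell\|\ge r_\ell/2$. Lemma 5.4(b), applied to the first step of this run, gives

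$$\|\hat z-J\hat z\|\ge\frac{\omega_\ell r_\ell}8=\frac R{16}\,\kappa^{1-2^{-j}}\ge\frac{\gamma^3}{64}\,R\,N^{-1+2^{-j}}=8^{-j-6}R\,N^{-1+2^{-j}}.\qquad∎$$

## 6 Concluding remarks

For each fixed number $j$ of runs, we have determined the best worst-case order, $N^{-1+2^{-j}}$, that deterministic restarting can extract from the exact fixed-penalty ADMM and Douglas–Rachford methods. The ergodic mean may have a residual of the same order as the last iterate [6], yet its $\varepsilon$-certificate makes it a provably better point from which to continue.

The results have three limitations. First, the constants are not optimized, and we make no claim of practical superiority over anchored methods. The factor $8^{-j}$ in (14) leaves a gap of order $\log\log\log N$ in the number of runs needed for $O(1/N)$.

Second, the lower bound does not cover randomized methods or methods that change the penalty parameter between runs.

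Third, Proposition 3.2 relies on all steps of a run using the same resolvent. Our upper bounds therefore do not cover the inexact or nonlinearly coupled instances of the block-decomposition framework of [13]. We do not know whether a bounded number of restarts improves their pointwise exponent.
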